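# How many probes does a generative model need? The conditioning of masked Fourier phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are used in phase retrieval on the premise that they improve its conditioning. We determine when this premise holds for Fourier magnitudes recorded under random probes. To an arbitrary model we attach a number $\kappa$, the expected largest gain in energy that one speckle pattern gives to a difference of two model signals. We prove that order $\kappa$ speckle probes are necessary and sufficient for a bounded condition number, and that they bring it down to $2.2$. Order $\kappa$ random binary probes also give a bounded condition number. Nothing is assumed about the architecture or the weights of the model. Every $k$-dimensional linear model needs only $O(\log k)$ probes, whatever the number of pixels, while a one-parameter model can need as many as no model at all. The same probes measure the bias of the model up to an absolute constant.

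## I. Introduction

In diffraction imaging and ptychography, an object is illuminated by known probes and a detector records the magnitudes of the diffracted waves. Each exposure costs time and radiation dose, so one wants a stable reconstruction from few probes. Generative models of the object have been found to help in this respect [2].

More formally, let $F\in\mathbb C^{N\times n}$ satisfy $|F_{ji}|=1$ and $F^*F=NI$. This covers the discrete Fourier transform in any dimension, with or without zero padding. Given probes $a_1,\dots,a_\ell\in\mathbb C^n$, put $m=N\ell$ and
$$
(Af)_{p,j}=\sum_{i=1}^nF_{ji}\,a_p(i)f_i,\qquad \mathcal A(f)=m^{-1/2}|Af|.
$$
Signals are compared up to a global phase, in the distance $d(f,f')=\min_{|c|=1}\|f-cf'\|$. We work with magnitudes because intensities scale quadratically (but see Remark 2). For a generative model $\mathcal G$ and data $y=\mathcal A(f_0)+\varepsilon$, one solves
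$$
\min_z\|\mathcal A(\mathcal G(z))-y\|^2. \tag{1}
$$

Aslan, van Leeuwen, Mosk and Salanevich [1] bounded the error and the bias of (1), and tested it with random binary probes. Their analysis assumes that the measurement map is bi-Lipschitz and that the model improves its constant. They point out that bounds on such constants are rarely available. To study this assumption, let $M$ be the range of $\mathcal G$ and define the condition number
$$
\gamma(M)=\sup\frac{\|\mathcal A(f)-\mathcal A(f')\|}{d(f,f')}\Big/\inf\frac{\|\mathcal A(f)-\mathcal A(f')\|}{d(f,f')},
$$
where $f,f'\in M$ and $d(f,f')>0$. Without a model, the condition number is $\alpha=\gamma(\mathbb C^n)$.

For generative priors, recovery has been proved for Gaussian measurement matrices and networks with random weights [3], and injectivity of Fourier magnitudes for generic semi-algebraic priors [4]. For random masks without a prior, a fixed signal is recovered from $O(\log^4n)$ masks [5]. This was improved to $O(\log^2n)$ in [6] and to $O(\log n)$ in [7], where a guarantee for all signals at once is left open. Stability around a fixed signal holds with $O(\log n)$ masks and a loss of $\log^2n$ [8]. A single Gaussian mask on a band-limited subspace is treated in [9], again for a fixed signal. The works [5]–[9] provide efficient algorithms, but they do not say what a given model gains.

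In this paper we find, up to absolute constants and for every set $M$, the number of speckle probes at which $\gamma(M)$ becomes bounded. We show that the same number of binary probes suffices. The closest earlier argument is that of Cherapanamjeri and Nelson [10], who proved uniform concentration on the Euclidean ball for $O(\log^5n)$ randomized Hadamard transforms. We borrow their idea of exposing large coordinates first, and combine it with Marton's coordinatewise coupling [11] and Talagrand's chaining partitions [14].

Section II contains the main theorems, their proofs and their consequences for bias detection. Section III evaluates them for specific models, and Section IV discusses what remains open.

## II. Conditioning of the measurement map

Let $M\subset\mathbb C^n$ be any set with two points at positive distance $d$. Its *secant set* $\Sigma$ consists of the unit vectors
$$
\frac{cf+c'f'}{\|cf+c'f'\|},\qquad f,f'\in M,\quad |c|=|c'|=1,\quad cf+c'f'\ne0 .
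$$
Let $g\sim\mathcal{CN}(0,I_n)$, so that the $|g_i|^2$ are standard exponential variables. Define
$$
\kappa=\kappa(M)=\mathbb E\sup_{u\in\Sigma}\|g\odot u\|^2\ \ge 1 .
$$
*Speckle probes* are independent copies of $g$. *Binary probes* have independent entries that are uniform on $\{0,1\}$. In estimates, $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Theorem 1.** *For speckle probes and every $M$, the following hold.*

*(a) Let $0<\delta<1/5$. If $\ell\ge C_\delta\kappa$, where $C_\delta$ depends only on $\delta$, then with probability at least $1-e^{-\ell/C_\delta}$, all $f,f'\in M$ satisfy*
$$
\Big(1-\frac\pi4-\delta\Big)d(f,f')^2\le\|\mathcal A(f)-\mathcal A(f')\|^2\le(1+\delta)\,d(f,f')^2. \tag{2}
$$

*(b) For every $\ell\geq1$, with probability at least $3/4$ we have $\gamma(M)\ge c(\kappa/\ell)^{1/4}$.*

Taking $\delta=0.005$ gives $\gamma(M)\le2.2$. Thus, for $K\ge2.2$, the least $\ell$ with $\mathbb P(\gamma(M)\le K)\ge1/2$ lies between $c\kappa/K^4$ and $C\kappa$.

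**Theorem 2.** *Suppose that*
$$
\sum_jF_{ji}^2\,\overline{F_{ji'}}^{\,2}=0\qquad\text{for all } i\ne i'. \tag{3}
$$
*For $\ell\ge C\kappa$ binary probes, with probability at least $1-e^{-c\ell}$, all $f,f'\in M$ satisfy*
$$
c\,d(f,f')\le\|\mathcal A(f)-\mathcal A(f')\|\le d(f,f').
$$

**Remark 1.** The limiting condition number $(1-\pi/4)^{-1/2}\approx2.159$ in (2) is optimal: no measurement matrix does better on a complex subspace of dimension two or more [13]. Condition (3) holds if the transform has odd side lengths, or if the object is zero-padded to twice its side lengths. It cannot simply be dropped. For the one-dimensional transform of even length $N=n$, no real probe distinguishes the signals $e_1\pm\mathrm i\,e_{1+n/2}$.

### A. Reducing to two linear measurements

By continuity and monotone convergence, it suffices to prove Theorems 1(a) and 2 on each finite subset of $M$.

Let $d(f,f')>0$, and multiply $f'$ by a phase so that $\langle f,f'\rangle\ge0$. Put
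$$
u=\frac{f-f'}{\|f-f'\|},\qquad v=\frac{f+f'}{\|f+f'\|},\qquad \tau=\frac{\|f-f'\|}{\|f+f'\|}\in(0,1].
$$
Then $u,v\in\Sigma$, and $s=\langle u,v\rangle$ is real. Write $w=(u,v)$ and $w_i=(u_i,v_i)\in\mathbb C^2$, and set
$$
Z_{p,j}=\sum_iF_{ji}\,a_p(i)\,w_i\in\mathbb C^2.
$$
For $z=(U,V)\in\mathbb C^2$ and $0\le\tau\le1$, define
$$
q(z)=\operatorname{Re}(U\bar V),\qquad \phi_\tau(z)=\frac{2q(z)}{|V+\tau U|+|V-\tau U|},\qquad \psi(z)=\frac{|q(z)|}{|z|},
$$
with $0/0=0$. The signals $f,f'$ equal $d(f,f')(v\pm\tau u)/(2\tau)$. Writing $\operatorname{avg}$ for the mean over $(p,j)$, we therefore have
$$
\frac{\|\mathcal A(f)-\mathcal A(f')\|^2}{d(f,f')^2}=\operatorname{avg}\phi_\tau(Z_{p,j})^2,\qquad \psi(z)\le|\phi_\tau(z)|\le|U|. \tag{4}
$$
The inequalities hold because the denominator of $\phi_\tau$ lies between $2|V|$ and $2|z|$. The function $\psi$ is $1$-Lipschitz, since $|\nabla(q/|z|)|^2=1-3q^2/|z|^4$. Finally, for $X\in\mathbb C^n$,
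$$
q\Big(\sum_iX_iw_i\Big)=\sum_{i,i'}H_{ii'}X_i\overline{X_{i'}},\qquad H=\frac{uv^*+vu^*}2,\qquad \|H\|_F^2=\frac{1+s^2}2. \tag{5}
$$

### B. Decoupling the signals from the probes

An *admissible sequence* for a set $T$ is a nested sequence of partitions $\mathcal P_r$ with $\mathcal P_0=\{T\}$ and $|\mathcal P_r|\le2^{2^r}$. Let $P_r(u)$ be the cell containing $u$, and put
$$
\Gamma=\sup_{T\subset\Sigma\text{ finite}}\ \min_{(\mathcal P_r)}\ \max_{u\in T}\sum_{r\ge0}2^r\big(\operatorname{diam}_\infty P_r(u)\big)^2,\qquad \nu=\sup_{u\in\Sigma}\|u\|_\infty^2 .
$$
Taking $T=\{u,-u\}$ shows that $\nu\le\min(1,\Gamma)$.

**Lemma 1.** $\Gamma\le C\kappa$.

*Proof.* Let $\zeta$ have independent symmetric coordinates with $\mathbb P(|\zeta_i|>t)=e^{-t}$. By Talagrand's theorem on exponential processes [14], [15], every finite $T'\subset\mathbb R^{2n}$ has an admissible sequence with
$$
\max_{x\in T'}\sum_r2^r\operatorname{diam}_\infty P_r(x)\le C\,\mathbb E\max_{x\in T'}\langle\zeta,x\rangle .
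$$
Apply this to $T'=\{(u_i|u_i|)_i:u\in T\}$. Each $|\zeta_i|$ is distributed as $|g_i|^2$, so the expectation is at most $2\kappa$. For $z,z'\in\mathbb C$,
$$
\operatorname{Re}\big[(z|z|-z'|z'|)\overline{(z-z')}\big]\ge\tfrac12(|z|+|z'|)\,|z-z'|^2,
$$
and hence $|z-z'|^2\le2\big|z|z|-z'|z'|\big|$. Pulling the partitions back to $T$ proves the claim. ∎

The worst pair of signals depends on the probes. The next lemma shows that its linear measurements are nevertheless close to martingales. Let $x_i=(a_1(i),\dots,a_\ell(i))$ collect the probe values at pixel $i$. These vectors are independent, with a common law $\mu$.

**Lemma 2.** *Consider speckle or binary probes. Let $T\subset\Sigma$ be finite, $0<\eta\le1/4$ and $\ell\ge\eta^{-6}\Gamma$. Let $w\in T\times T$ be a measurable function of the probes, and let $B$ be an event determined by them with*
$$
\mathbb P(B)\ge\eta^3\exp(-\eta^4\ell/\nu).
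$$
*Condition on $B$. After adding independent randomness, there are a filtration $(\mathcal F_t)_{t\le n+1}$, a random ordering $i_1,\dots,i_n$ of the pixels, a random $\tilde w\in(\mathbb C^2)^n$ and random vectors $x'_1,\dots,x'_n$ with these properties.*

1. *The variables $i_t$ and $\tilde w_{i_t}$ are $\mathcal F_t$-measurable. The vector $x'_t$ is $\mathcal F_{t+1}$-measurable and has law $\mu$ given $\mathcal F_t$.*
2. *$\|\tilde w\|\le2$ and $\|\tilde w-w\|\le2\eta$.*
3. *The sums $Z'_{p,j}=\sum_tF_{ji_t}\,x'_t(p)\,\tilde w_{i_t}$ satisfy $\mathbb E\operatorname{avg}|Z_{p,j}-Z'_{p,j}|^2\le C\eta^2$.*

*Proof.* All expectations are conditional on $B$. Put $L=\log(1/\mathbb P(B))$, and let $r_0\ge0$ be the least integer with $2^{r_0}\ge L$. Since $\nu\le\Gamma$ and $1+3\log(1/\eta)\le\eta^{-2}$, the hypotheses give
$$
\nu(1+L)+\eta^{-2}\Gamma\le3\eta^4\ell. \tag{6}
$$

The first step orders the pixels. Take an optimal admissible sequence for $T$, ending in singletons. The cell $D_r=P_r(u)\times P_r(v)$ of $w$ takes at most $4^{2^r}$ values. Choose a point $\pi_r\in D_r$ that depends only on $r$ and $D_r$. Let $\Delta_r$ be the diameter of $D_r$ in the norm $\max_i|w_i|$, so that $\sum_r2^r\Delta_r^2\le2\Gamma$.

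Define the *stage* of pixel $i$ as the least $r\ge r_0$ with $\eta|\pi_r(i)|\ge\Delta_r$, and set $\tilde w_i=\pi_r(i)$ for this $r$. Then
$$
|w_i-\tilde w_i|\le\eta|\tilde w_i|, \tag{7}
$$
which gives property 2 because $\|w\|=\sqrt2$. Let $s_r$ be the largest value of $|\tilde w_i|^2$ at stage $r$, or zero if the stage is empty. A pixel of stage $r>r_0$ has $|\pi_{r-1}(i)|<\Delta_{r-1}/\eta$. Therefore
$$
s_r\le2\nu\quad(r\ge r_0),\qquad s_r\le4\eta^{-2}\Delta_{r-1}^2\quad(r>r_0). \tag{8}
$$
Order the pixels by stage, breaking ties by index, and let $r(t)$ be the stage of $i_t$. The cell $D_r$ determines the pixels of stage at most $r$, their order and their values $\tilde w_i$. In particular, the $\sigma$-fields
$$
\mathcal H_t=\sigma\big(r(t),\,D_{r(t)},\,x_{i_1},\dots,x_{i_{t-1}}\big)
$$
increase with $t$.

The second step bounds how much $\mathcal H_t$ reveals about $x_{i_t}$. Let $\mu_t$ be the law of $x_{i_t}$ given $\mathcal H_t$, and let $h_t=\operatorname{KL}(\mu_t\|\mu)$ be its relative entropy. Fix a value $D$ of $D_r$, and let $Q_r(D)=\mathbb P(D_r=D\mid B)>0$.

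On $\{D_r=D\}$, the pixels of stage at most $r$ and their order are deterministic. If the $t$-th of them has stage $r$, then $\mu_t$ is the law of $x_{i_t}$ given $x_{i_1},\dots,x_{i_{t-1}}$ under $\mathbb P(\cdot\mid B,D_r=D)$. The latter measure has relative entropy $L+\log(1/Q_r(D))$ with respect to $\mu^{\otimes n}$. The chain rule, whose terms are all nonnegative, gives
$$
\mathbb E\Big[\sum_{t:\,r(t)=r}h_t\,\Big|\,D_r\Big]\le L+\log\frac1{Q_r(D_r)}\le4\cdot2^r+\frac{e^{-3\cdot2^r}}{Q_r(D_r)} .
$$
Here we used $L\le2^r$ and $\log x\le x$. Now $s_r$ is a function of $D_r$, and $\mathbb E[1/Q_r(D_r)]\le4^{2^r}$. With (6) and (8), we obtain
$$
\mathbb E\sum_t|\tilde w_{i_t}|^2h_t\le\sum_{r\ge r_0}\big(4\cdot2^r\,\mathbb Es_r+2\nu e^{-2^r}\big)\le C\big(\nu(1+L)+\eta^{-2}\Gamma\big)\le C\eta^4\ell. \tag{9}
$$

The third step constructs the coupling. Let $W_2$ denote the quadratic Wasserstein distance. For speckle probes, Talagrand's transport inequality [12] gives $W_2(\mu_t,\mu)^2\le h_t$. For binary probes, Marton's inequality [11] gives $W_2(\mu_t,\mu)^2\le\sqrt{\ell h_t/2}$. Both bounds are at most $\eta^2\ell+\eta^{-2}h_t$.

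Using a fresh uniform variable $\vartheta_t$, construct $x'_t$ from $\mathcal H_t$ and $x_{i_t}$ so that, given $\mathcal H_t$, the pair $(x_{i_t},x'_t)$ is an optimal coupling of $\mu_t$ and $\mu$. Put $\mathcal F_t=\mathcal H_t\vee\sigma(\vartheta_1,\dots,\vartheta_{t-1})$, and let $\mathcal F_{n+1}$ contain all the variables. The $\vartheta_t$ are independent of the probes, so the pair has the same law given $\mathcal F_t$. This proves property 1.

Finally, orthogonality of the columns of $F$ and (7) give
$$
\operatorname{avg}|Z_{p,j}-Z'_{p,j}|^2=\frac1\ell\sum_{p,t}\big|x_{i_t}(p)w_{i_t}-x'_t(p)\tilde w_{i_t}\big|^2\le\frac4\ell\sum_t|\tilde w_{i_t}|^2\big(\|x_{i_t}-x'_t\|^2+\eta^2\|x'_t\|^2\big).
$$
Condition the $t$-th term on $\mathcal F_t$, and use (9) and $\|\tilde w\|\le2$. This proves property 3. ∎

### C. Characterizing the condition number for speckle probes

*Proof of Theorem 1(a).* We prove the following statement, which is stronger by Lemma 1:
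$$
\ell\ge C_\delta\Gamma\quad\Longrightarrow\quad\text{(2) holds on } M \text{ with probability at least }1-e^{-\ell/(C_\delta\nu)}. \tag{10}
$$

The first step treats an exactly Gaussian vector. Let $\Lambda_s=\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$ for $s\in[-1,1]$. Two jointly circular standard complex Gaussians with correlation $r\ge0$ have moduli with mean $\sqrt\pi/2$ and variance $1-\pi/4$. By Hermite expansion (Gebelein's inequality), the covariance of the moduli is at most $r(1-\pi/4)$. Hence
$$
\mathbb E\big(|\langle g,f\rangle|-|\langle g,f'\rangle|\big)^2\ge\tfrac\pi4\big(\|f\|-\|f'\|\big)^2+\big(1-\tfrac\pi4\big)d(f,f')^2 .
$$
Apply this to $v\pm\tau u$, for unit vectors with $\langle u,v\rangle=s$. For $Z\sim\mathcal{CN}(0,\Lambda_s)$ we get $\mathbb E\phi_\tau(Z)^2\in[1-\pi/4,1]$. The case $\tau=0$ follows by dominated convergence.

This conclusion is stable. Let $I_\delta=[1-\pi/4-\delta,\,1+\delta]$, and suppose that a random pair $(\tau,Z)\in[0,1]\times\mathbb C^2$ satisfies
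$$
|\tau-\tau_0|\le\eta,\qquad W_2\big(\operatorname{Law}(Z),\mathcal{CN}(0,\Lambda_{s_0})\big)\le C\sqrt\eta \tag{11}
$$
for some deterministic $s_0,\tau_0$. If $\eta=\eta(\delta)\le1/4$ is small enough, then $\mathbb E\phi_\tau(Z)^2\in I_\delta$. Indeed, take counterexamples with $\eta\to0$ and with $(s_0,\tau_0)$ convergent. They converge in law, and $|Z|^2$ is uniformly integrable. The function $\phi_\tau(z)^2\le|z|^2$ is jointly continuous where $V\ne0$, which holds almost surely in the limit. So the expectations converge to a point of $[1-\pi/4,1]$, a contradiction.

The second step conditions on a failure. Suppose that $\ell\ge\eta^{-6}\Gamma$ and that (2) fails on a finite subset of $M$ with probability greater than $\exp(-\eta^4\ell/\nu)$. Select the first violating pair, with its data $w,s,\tau$. Split the failure event according to the side of (2) that fails, and to the values of $s$ and $\tau$ within accuracy $\eta$. There are at most $\eta^{-3}$ parts, so some part $B$ satisfies the hypothesis of Lemma 2. Let $s_0,\tau_0$ be its approximate values, and condition on $B$.

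The third step identifies the law of the martingale. Given $\mathcal F_t$, the $t$-th term of $Z'_{p,j}$ has law $\mathcal{CN}(0,\tilde w_{i_t}\tilde w_{i_t}^*)$. By property 2, the matrix $\tilde\Lambda=\sum_i\tilde w_i\tilde w_i^*$ is within $8\eta$ of $\Lambda_{s_0}$ in operator norm. Add one more conditionally Gaussian term, with covariance
$$
0\preceq\Lambda_{s_0}+8\eta I-\tilde\Lambda\preceq16\eta I .
$$
Let $S_t$ denote the partial sums and $V_t$ the sums of their conditional covariances. For $\theta\in\mathbb C^2$, the process $\exp(\mathrm i\operatorname{Re}\theta^*S_t+\theta^*V_t\theta/4)$ is a bounded martingale. Since $V_{n+1}=\Lambda_{s_0}+8\eta I$ is deterministic, $S_{n+1}$ has exactly the law $\mathcal{CN}(0,\Lambda_{s_0}+8\eta I)$.

By property 3, $Z=Z_{p,j}$ at a uniformly random index $(p,j)$ now satisfies (11). Thus $\mathbb E\operatorname{avg}\phi_\tau(Z_{p,j})^2\in I_\delta$. By (4), however, this average lies strictly on one side of $I_\delta$ throughout $B$. This contradiction proves (10). ∎

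*Proof of Theorem 1(b).* Since $\gamma(M)\ge1$, we may assume $\kappa\ge100$. Realize the probes as $a_p=(g'_p+g''_p)/\sqrt2$, where $g'_0,\dots,g'_\ell,g''_1,\dots,g''_\ell$ are independent copies of $g$. Define random weights by
$$
\omega_i^2=1+\frac1{\ell+1}\sum_{p=0}^\ell|g'_p(i)|^2 .
$$
Write $\|f\|_\omega=\|\omega\odot f\|\ge\|f\|$ and $d_\omega(f,f')=d(\omega\odot f,\omega\odot f')$. Let $K\ge1$ be the supremum of $d_\omega/d$ over pairs in $M$.

The first step shows that $K$ is large. If $\inf_M\|f\|>0$, fix $f_*\in M$ with $\|f_*\|\le2\inf_M\|f\|$, and put $K_0=\|f_*\|_\omega/\|f_*\|$. For $f\in M$,
$$
\|f\|_\omega\le d_\omega(f,f_*)+\|f_*\|_\omega\le5KK_0\|f\|.
$$
If the infimum is zero, letting $f_*\to0$ gives the same bound with $K_0=1$.

Now let $h=f-cf'$ with $f,f'\in M$ and $|c|=1$, and let $c'$ be the optimal phase for $d_\omega(f,f')$. Then $\|f-c'f'\|\le\|f-c'f'\|_\omega\le K\|h\|$, so $\|(c-c')f'\|\le2K\|h\|$. It follows that
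$$
\|h\|_\omega\le\|f-c'f'\|_\omega+\|(c-c')f'\|_\omega\le11K^2K_0\|h\|.
$$
Hence $11K^2K_0\ge S/\sqrt{\ell+1}$, where $S=\sup_{u\in\Sigma}\|g'_0\odot u\|$. We have $\mathbb ES^2=\kappa$, and $\operatorname{Var}S\le1$ by the Gaussian Poincaré inequality. Also $\mathbb EK_0^2\le2$. By the inequalities of Chebyshev and Markov, $K\ge c(\kappa/\ell)^{1/4}$ with probability at least $0.9$.

The second step shows that the magnitudes inherit this distortion. Condition on $\omega$, and choose $f,f'\in M$, depending only on $\omega$, with $d_\omega(f,f')\ge Kd(f,f')/2>0$. Each vector $(g'_p(i))_{p=0}^\ell$ is now uniform on a sphere, so its last $\ell$ coordinates are uniform on a ball. For fixed $(p,j)$, the variables $X_i=\sqrt2F_{ji}a_p(i)/\omega_i$ are therefore independent, rotation invariant and log-concave, with $\mathbb E|X_i|^2=1$. Moreover,
$$
\mathbb E|X_i|^4=\omega_i^{-4}\Big(\frac{2(\ell+1)}{\ell+2}(\omega_i^2-1)^2+4(\omega_i^2-1)+2\Big)\ge\frac43 .
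$$
Apply Section II-A to the signals $\omega\odot f$, $\omega\odot f'$ and the probes $\sqrt2a_p/\omega$, so that $Z_{p,j}=\sum_iX_iw_i$. By (5),
$$
\operatorname{Var}q(Z_{p,j})=\sum_{i\ne i'}|H_{ii'}|^2+\sum_i\big(\mathbb E|X_i|^4-1\big)H_{ii}^2\ge\frac16 .
$$
The Carbery–Wright inequality [16] states that a quadratic polynomial $q$ of a log-concave vector satisfies $\mathbb P(|q|\le t\|q\|_{L^2})\le C\sqrt t$. Since $\mathbb E|Z_{p,j}|^2=2$, a small absolute $t$ gives
$$
\mathbb P\big(\psi(Z_{p,j})\le t^2\big)\le C\sqrt t+2t^2\le1/40.
$$
By Markov's inequality, with probability at least $0.95$, at least half of the indices have $\psi(Z_{p,j})>t^2$. Then (4) gives $\|\mathcal A(f)-\mathcal A(f')\|\ge cK\,d(f,f')$.

Finally, any fixed pair satisfies $\mathbb E\|\mathcal A(f)-\mathcal A(f')\|^2\le d(f,f')^2$. The infimum in $\gamma(M)$ is thus at most $5$ with probability at least $0.96$. The three failure probabilities sum to less than $1/4$. ∎

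### D. Passing to binary probes

For a single binary probe $a$ and $w\in(\mathbb C^2)^n$, put
$$
\Psi(w)=\operatorname{avg}_j\mathbb E\,\psi(Z_j),\qquad Z_j=\sum_iF_{ji}\,a(i)\,w_i .
$$
By orthogonality, $\Psi$ is $1$-Lipschitz.

**Lemma 3.** *Assume (3). If $u,v$ are unit vectors with real inner product, then $\Psi(u,v)\ge c_0$ for an absolute constant $c_0>0$.*

*Proof.* Write $a=(1+\xi)/2$ with independent signs $\xi_i$. By (5), $q(Z_j)=a^{\mathsf T}R_ja$, where $(R_j)_{ii'}=\operatorname{Re}(F_{ji}\overline{F_{ji'}}H_{ii'})$ is symmetric. The variance of $4q(Z_j)$ is
$$
\sigma_j^2=4\|R_j\mathbf 1\|^2+o_j^2,\qquad o_j^2=2\sum_{i\ne i'}(R_j)_{ii'}^2 .
$$
Let $o^2=\sum_{i\ne i'}|H_{ii'}|^2$. We have $o_j^2\le2o^2$, and (3) gives $\operatorname{avg}_jo_j^2=o^2$. Hence $\operatorname{avg}_jo_j\ge o/\sqrt2$. Orthogonality gives $\operatorname{avg}_jR_j\mathbf 1=\operatorname{diag}H$ and $\operatorname{avg}_j\|R_j\mathbf 1\|^2\le\|H\|_F^2$. Since $1/2\le\|H\|_F^2\le1$,
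$$
\operatorname{avg}_j\sigma_j\ge\max\big(o/\sqrt2,\ 2\|\operatorname{diag}H\|\big)\ge\tfrac13,\qquad \operatorname{avg}_j\sigma_j^2\le5 .
$$
Hölder's inequality then gives $\operatorname{avg}_j\sigma_j^{1/2}\ge c$. Quadratic polynomials of signs satisfy Bonami's inequality $\|\cdot\|_{L^4}\le3\|\cdot\|_{L^2}$, so Hölder's inequality also gives $\mathbb E|q(Z_j)|^{1/2}\ge c\sigma_j^{1/2}$. By Cauchy–Schwarz and $\operatorname{avg}_j\mathbb E|Z_j|^2=1$,
$$
c\le\big(\operatorname{avg}_j\mathbb E|q(Z_j)|^{1/2}\big)^2\le\Psi(w)\operatorname{avg}_j\mathbb E|Z_j|\le\Psi(w).\qquad∎
$$

*Proof of Theorem 2.* The upper bound holds for all binary probes, by orthogonality. For the lower bound, fix a finite subset of $M$. Let $B$ be the event that some pair in it has $\operatorname{avg}\psi(Z_{p,j})<c_0/2$, and let $w$ belong to the first such pair. By (4), it suffices to prove $\mathbb P(B)\le e^{-\eta^4\ell}$ for a small absolute $\eta$. Suppose otherwise. By Lemma 1 we may assume $\ell\ge\eta^{-6}\Gamma$, so we can condition on $B$ and apply Lemma 2.

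The first step compares characteristic functions. Fix $j$, and put
$$
\xi_t(p)=2x'_t(p)-1,\qquad c_t=\tfrac12F_{ji_t}\tilde w_{i_t}\in\mathbb C^2\cong\mathbb R^4,\qquad S_t(p)=\sum_{t'\le t}\xi_{t'}(p)\,c_{t'} .
$$
Then $\sum_t|c_t|^2\le1$ and $Z'_{p,j}=\sum_tc_t+S_n(p)$. Let $\mathsf m$ be the empirical law of $S_n(1),\dots,S_n(\ell)$. Let $\mathsf m'$ be the law of $\sum_t\pm c_t$ with the $c_t$ frozen and fresh random signs. Both random measures have expected second moment at most $1$. For $\theta\in\mathbb R^4$, define
$$
Y_t(\theta)=\frac1\ell\sum_pe^{\mathrm i\theta\cdot S_t(p)}-\prod_{t'\le t}\cos(\theta\cdot c_{t'}).
$$
Then $Y_0=0$, and $Y_n$ is the difference of the characteristic functions of $\mathsf m$ and $\mathsf m'$. We have
$$
Y_t=\cos(\theta\cdot c_t)\,Y_{t-1}+\frac{\mathrm i\sin(\theta\cdot c_t)}\ell\sum_p\xi_t(p)\,e^{\mathrm i\theta\cdot S_{t-1}(p)} .
$$
Given $\mathcal F_t$, the last term is centered and has variance at most $|\theta|^2|c_t|^2/\ell$. Therefore $\mathbb E|Y_n(\theta)|^2\le|\theta|^2/\ell$.

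The second step passes to the random $1$-Lipschitz function $h(z)=\psi(z+\sum_tc_t)-\psi(\sum_tc_t)$. For $R\ge1$, multiply $h$ by a radial cutoff that falls linearly from $1$ at radius $R$ to $0$ at radius $2R$. The product is $3$-Lipschitz, differs from $h$ by at most $|z|^2/R$, and has $L^1$ norm at most $CR^5$. Convolving it with $\mathcal N(0,R^{-2}I_4)$ changes it by at most $6/R$. Fourier inversion gives
$$
\mathbb E\Big|\int h\,d(\mathsf m-\mathsf m')\Big|\le\frac CR+CR^5\int_{\mathbb R^4}\mathbb E|Y_n(\theta)|\,e^{-|\theta|^2/(2R^2)}\,d\theta\le\frac CR+\frac{CR^{10}}{\sqrt\ell}.
$$

Take $R=\ell^{1/22}$ and average over $j$. Lemmas 2 and 3 yield
$$
\mathbb E\operatorname{avg}\psi(Z_{p,j})\ge\mathbb E\Psi(\tilde w)-C\eta-C\ell^{-1/22}\ge c_0-C\eta-C\ell^{-1/22}.
$$
Choose $\eta$ small, and then the constant in $\ell\ge C\kappa\ge C$ large. The right side exceeds $c_0/2$, which contradicts the definition of $B$. ∎

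**Remark 2.** The proof of Theorem 1(a) also bounds $\operatorname{avg}\psi(Z_{p,j})$ from below, since the mean of $\psi$ under $\mathcal{CN}(0,\Lambda_s)$ is positive and continuous in $s$. As $|q|\ge2\psi^2$, both kinds of probes give the following bound for intensities on $M$:
$$
m^{-1}\big\||Af|^2-|Af'|^2\big\|_1\ge c\,d(f,f')\,(\|f\|+\|f'\|).
$$

### E. Detecting bias

An object with defects lies outside $M$. Its bias is $b=\inf_{f\in M}d(f,f_0)$. The bounds on the bias in [1] involve the unrestricted constant $\alpha$, which is large or infinite when there are few probes (Section III). We now replace it by an absolute constant.

**Corollary 1.** *Fix any $f_0\in\mathbb C^n$ and draw $\ell\ge C\kappa(M)$ speckle probes. With probability at least $1-e^{-c\ell}$, the following holds for every noise vector $\varepsilon$. If $\tilde z$ solves (1) and $\tilde\rho=\|\mathcal A(\mathcal G(\tilde z))-y\|$, then*
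$$
0.99\,(\tilde\rho-\|\varepsilon\|)\le b\le d(\mathcal G(\tilde z),f_0)\le2.19\,(\tilde\rho+\|\varepsilon\|)\le2.2\,b+4.4\,\|\varepsilon\|.
$$
*Under (3), the same holds for binary probes with other absolute constants.*

*Proof.* We first show that $\kappa(M\cup\{f_0\})\le36\kappa(M)$. If $b=0$, the new secants are limits of old ones. Otherwise, choose a phase multiple $f_1$ of an element of $M$ with $\|f_0-f_1\|\le2b$. For $f\in M$ and $|c|=1$, write
$$
h=f_0+cf=(f_0-f_1)+(f_1+cf).
$$
The first term is a fixed vector of norm at most $2\|h\|$. The second is a multiple of an old secant and has norm at most $3\|h\|$. The only other new secants are multiples of $f_0$. Minkowski's inequality gives
$$
\kappa(M\cup\{f_0\})^{1/2}\le2+3\kappa(M)^{1/2}+1\le6\kappa(M)^{1/2}.
$$

Apply Theorem 1(a) with $\delta=0.005$, or Theorem 2, to $M\cup\{f_0\}$. Let $c_1,c_2$ be the resulting lower and upper Lipschitz constants. As in [1], minimality gives $\tilde\rho\le c_2b+\|\varepsilon\|$, and the triangle inequality gives $c_1d(\mathcal G(\tilde z),f_0)\le\tilde\rho+\|\varepsilon\|$. ∎

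**Remark 3.** The unified formulation of [1] minimizes $\|\mathcal A(f)-y\|^2+\lambda^2\|\mathcal G(z)-f\|^2$ over $z$ and $f$. Its minimum is at most $J^2$, where $J=\|\varepsilon\|+\lambda b$. For binary probes, $\mathcal A$ is $1$-Lipschitz on all of $\mathbb C^n$. On the event above, a minimizer therefore satisfies $c_1d(\mathcal G(\tilde z),f_0)\le J/\lambda+J+\|\varepsilon\|$, and so
$$
d(\tilde f,f_0)\le C(1+\lambda^{-1})\,(\|\varepsilon\|+\lambda b).
$$
This bound does not involve $\alpha$ either.

## III. Results for specific models

### A. Comparing the two condition numbers

**Lemma 4.** *Let $\nu_i=\sup_{u\in\Sigma}|u_i|^2$. Then $\kappa\le2\log(2\sum_i\nu_i)$. In particular, $\kappa\le2\log(2k)$ if $M$ lies in a $k$-dimensional subspace.*

*Proof.* Jensen's inequality with weights $|u_i|^2$ gives $\|g\odot u\|^2\le2\log\sum_i\nu_ie^{|g_i|^2/2}$ for $u\in\Sigma$. Take expectations, apply Jensen's inequality again, and use $\mathbb Ee^{|g_i|^2/2}=2$. In a subspace, $\nu_i$ is at most the $i$-th diagonal entry of the orthogonal projection, whose trace is $k$. ∎

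The next bound is a quantitative form of the obstruction by coordinate signals in [6]. It also applies to designed probes.

**Lemma 5.** *If $M$ contains $k$ standard basis vectors, then any $\ell$ probes give $\gamma(M)\ge(k^{1/\ell}-1)/2$.*

*Proof.* The pattern of $e_i$ under probe $p$ is constant. The vectors $\mathcal A(e_i)$ thus lie in a real space of dimension $\ell$. The ratio of their largest and smallest mutual distances is at most $\gamma(M)$. Comparing volumes gives $k\le(1+2\gamma(M))^\ell$. ∎

Consider the principal component model $\mathcal G(z)=Gz+f_{\mathrm{mean}}$ of [1] with $k$ components, or any network whose last layer is an affine function of $k$ features. With $\ell=\lceil C\log(2k+2)\rceil$ speckle probes we obtain
$$
\gamma(M)\le2.2,\qquad \alpha\ge\tfrac12\big(n^{1/\ell}-1\big),
$$
with probability at least $1-e^{-c\ell}$. For fixed $k$, the model improves the conditioning by a power of $n$. For binary probes under (3), $\gamma(M)\le C$, while $\alpha=\infty$ with probability tending to one as $n\to\infty$, because some pixel is never lit. Lemma 5 shows that the order $\log k$ is optimal for this class of models.

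A small latent dimension alone gives no such gain. A curve through $e_1,\dots,e_n$ models a point scatterer at an unknown position. It has $\kappa=\mathbb E\max_i|g_i|^2\sim\log n$, exactly as $\mathbb C^n$ does.

### B. Recovering from a single pattern

Unlike $\kappa$, the functional $\Gamma$ can be much smaller than one. Then (10) applies with $\ell=1$.

**Corollary 2.** *Suppose that $\Sigma$ lies in a union of $R$ subspaces whose unit vectors satisfy $\|u\|_\infty^2\le\nu_0$. If $\ell\ge C_\delta\nu_0\log(2nR)$, then speckle probes satisfy (2) with probability at least $1-e^{-\ell/(C_\delta\nu_0)}$.*

*Proof.* By (10), it suffices to show $\Gamma\le C\nu_0\log(2nR)$. Let $\mathcal B$ be the Euclidean unit ball of one subspace, and let $N(t)$ be its covering number in $\|\cdot\|_\infty$. Talagrand's theorem for $2$-convex balls [15, Section 4.1] provides an admissible sequence with
$$
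\sup_{u\in\mathcal B}\sum_r2^r\big(\operatorname{diam}_\infty P_r(u)\big)^2\le C\sup_{t>0}t^2\log N(t).
$$
The dual Sudakov inequality bounds the right side by $C(\mathbb E\|g_0\|_\infty)^2\le C\nu_0\log(2n)$, where $g_0$ is a standard Gaussian vector in the subspace.

For the union, assign each point to one subspace. Let $r_1\ge0$ be the least integer with $2^{2^{r_1}}\ge R$. Use the trivial partition for $r\le r_1$, and the union of the partitions of index $r-1$ for $r>r_1$. This sequence is admissible. It at most doubles the previous bound and adds $4\nu_0\cdot2^{r_1+1}\le C\nu_0\log(2R)$. ∎

For a piecewise affine model, such as a ReLU network, the subspaces are the spans of pairs of pieces. One diffraction pattern then determines all model signals stably as soon as $\nu_0\log(2nR)\le c$.

## IV. Conclusion and discussion

The number of speckle probes that a generative model needs for well-conditioned phase retrieval is $\kappa(M)$, up to absolute constants. This quantity measures how freely differences of model signals can concentrate on the bright parts of a probe. The same number of binary probes suffices. In both cases the residual of the generative reconstruction measures the bias, even when the unregularized problem is unstable.

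Some questions remain open. The converse for every model is proved only for speckle probes, and it acts through the upper Lipschitz constant. Binary probes may do better on particular models. The constants in the probe counts are not optimized, and the results concern global minimizers, with no guarantee for an algorithm that finds them. Finally, our probes are independent, and it would be valuable to have the corresponding characterization for shifts of a single localized probe.
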